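\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cut}{\operatorname{cut}}

\begin{document}
\title{Fading Makes Exact Nash Equilibria Local in Spatial Random Access Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-channel ALOHA on an interference graph with $N$ users. We ask how many rounds of communication between neighbors are needed until every user plays an exact best response, with no limit on message size or local computation. For worst-case rates the answer is linear in $N$, even on a path. We show that fading changes the answer. Suppose that the log-rates have bounded conditional densities, as under Rayleigh fading, and that the attempt probabilities are bounded away from $0$ and $1$. On graphs of polynomial growth, with fixed degree and number of channels, an exact Nash equilibrium is found with high probability in $O(\log N/\log\log N)$ rounds, and this order is optimal. When the degree and the number of channels grow, the number of rounds is polynomial in them and in $\log N$. On arbitrary graphs it is polylogarithmic for fixed parameters, and $N^{o(1)}$ times a polynomial in the parameters in general. The upper bounds extend to the proportional fairness game, to graphical potential games with randomly perturbed action payoffs, and to locally optimal cuts with randomly perturbed edge weights.
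\end{abstract}

\begin{IEEEkeywords}
Slotted-ALOHA, Nash equilibrium, potential games, convergence time, smoothed analysis, distributed algorithms.
\end{IEEEkeywords}

\section{Introduction}

In a shared band, no operator assigns channels to the links that use it. An allocation can be expected to last only if no link gains by leaving it. Since such networks can be very large, it matters whether a stable allocation can be found in a time that barely depends on their size.

Consider $N$ users placed on the vertices of an interference graph. Each selects $M$ out of $K$ collision channels and accesses them with its own attempt probability. Cohen, Nedi\'c and Srikant \cite{CNS} introduced two games on this model. In the distributed rate maximization (DRM) game, each user maximizes its own rate. In the fairness game, each user also pays for the interference that it causes. They proved that their best-response algorithm, BR-DRM, reaches a Nash equilibrium point (NEP) of the first game in finite time, and that noisy best responses approach the optimum of the second. They left convergence time as an open direction. We address its most basic form: how fast can \emph{any} distributed algorithm reach a NEP?

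\subsection{Exact Equilibria, Cascades, and Fading}

The obstacle to fast convergence is a cascade. One user switches channels, this makes a neighbor switch, and so on across the network. Recent work shows how to prevent long cascades when every profitable switch gains at least a fixed amount \cite{Balliu}. With real-valued rates there is no such amount, and the difficulty is inherent. For suitable rates on a path, the channel of one user in every NEP is dictated by the rates of a user about $N/2$ hops away.

Such examples need finely tuned rates, whereas wireless rates are random. In \cite{CNS}, continuous random rates serve only to exclude ties. We show that a quantitative form of that assumption makes exact equilibria locally computable. The fading may be much weaker than the interference, so that interference decides almost every choice.

\subsection{Main Results}

We assume that the log-rates have bounded conditional densities and that the attempt probabilities lie in a given compact subinterval of $(0,1)$. Time is counted in rounds of message exchange between neighbors, with unrestricted messages and local computation. A network is called spatial if its balls grow polynomially, as in unit disk graphs.

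We begin with the non-cooperative setting. (i) We develop the Stabilize-and-Repair (SR) algorithm. On spatial networks with fixed degree and number of channels, it finds an exact NEP with high probability in $O(\log N/\log\log N)$ rounds (Theorem~\ref{th:main}). (ii) We prove a matching lower bound for all algorithms. It holds on a path with two channels, under every i.i.d.\ fading law with a density (Theorem~\ref{th:lower}). In contrast, BR-DRM can need $\Omega(N)$ updating times under the assumptions of the upper bound (Proposition~\ref{prop:BR}). (iii) On spatial networks of large degree, the number of rounds of SR is polynomial in the degree, $K$ and $\log N$. (iv) On arbitrary graphs it is $O(\log^5N)$ for fixed parameters, and in general it is $2^{O(\sqrt{\log N})}$ times a polynomial in the degree and $K$.

The analysis uses little beyond the existence of a local potential. In the cooperative setting, where $M=1$, it gives an exact NEP of the fairness game whose geometric mean rate is within any prescribed factor of the optimum (Theorem~\ref{th:fair}). It also gives locally optimal cuts in the usual smoothed model of weighted Max-Cut (Theorem~\ref{th:cut}).

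SR first computes a profile from which no group of users can raise the potential by more than $\epsilon$ per member. A long cascade from this profile must consist mostly of very small gains, and fading should make that unlikely. The main difficulty is that the profile was itself computed from the fading, and a user with many neighbors has exponentially many interference patterns that could make it nearly indifferent. We show that $J$ phases of optimization extract at most $J$ bits from each random rate. This leaves enough randomness to stop all long cascades (Lemma~\ref{lem:cascade}).

\subsection{Related Work}

\textbf{Learning in Potential Games.} Convergence times have been studied for better-response dynamics on networks \cite{PV} and for log-linear learning \cite{Maddux}. Graphical potential games were characterized in \cite{BT}. With two channels and equal rates, the DRM game is Node-Max-Cut, which is PLS-complete \cite{Fotakis}. Local rules achieve nearly optimal average coordination on amenable graphs \cite{HRT}, and nearly optimal total reward when random payoffs dominate the interactions \cite{GGW}. Our guarantee is exact, holds for all users at once, and does not require weak interactions.

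\textbf{Distributed Computation of Local Optima.} The closest work is that of Balliu \emph{et al.} \cite{Balliu}. On graphs of degree $\Delta$, they find a local optimum of a local potential in $\Delta^{O(1)}\kappa^2\log^6(\kappa N)$ rounds, where $\kappa$ is the ratio of the largest to the smallest possible improvement. Faster algorithms are known for relaxations of the locally optimal cut problem \cite{CD}. Under fading, the smallest possible improvement in the network is typically of order $1/N$, so the bound of \cite{Balliu} exceeds $N$. We know of no earlier sublinear bound for exact equilibria in our setting. The first stage of SR is a variant of their algorithm: the idea of optimizing over successive clusterings with rising thresholds is theirs. We express it through the penalized maximization used in Ekeland's principle \cite{Ekeland}, because the analysis of the second stage needs this form. The second stage follows the shattering paradigm of Beck \cite{Beck}, with the fading as the source of randomness.

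\textbf{Smoothed Analysis.} Smoothed analyses of local Max-Cut bound the number of sequential improvements \cite{ET,ER,ABPW}. They do not bound the distance that information must travel. For fixed degree we use a union bound over neighborhood states, as in \cite{ET}. Our count of the possible outcomes of the first stage builds on the observation behind isolation lemmas \cite{MVV,BV}. Smoothed analysis of distributed algorithms has also been carried out with random changes to the graph \cite{Dey}. Here the graph is fixed and only the payoffs are random.

Section~\ref{sec:model} gives the model. Sections~\ref{sec:drm} and~\ref{sec:fair} treat the two games, Section~\ref{sec:cut} treats cuts, and Section~\ref{sec:conc} concludes. The remaining proofs are in the Appendix.

\section{Network Model}\label{sec:model}

We use the model of \cite{CNS}. The users $\cN=\{1,\dots,N\}$, where $N\ge16$, are the vertices of an undirected graph $G$. The set of neighbors of $n$ is $\cI_n$, and $\Delta\ge2$ is an upper bound on the degrees. User $n$ selects a strategy $x_n$ from the family $\cK_M$ of $M$-element sets of channels, where $1\le M<K$. It transmits on these channels with probability $P_n\in[P_{\min},P_{\max}]\subset(0,1)$. Its collision-free rate on channel $k$ is $u_n(k)>0$, and its expected rate is
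\begin{equation}\label{eq:rate}
R_n(x)=P_n\sum_{k\in x_n}u_n(k)v_n(k,x),\qquad
v_n(k,x)=\prod_{m\in\cI_n:\,k\in x_m}(1-P_m).
\end{equation}
A profile $x$ is a NEP of the DRM game if no user can increase its rate by changing its own strategy. Logarithms are natural unless a base is shown.

\begin{assumption}[Fading]\label{as:fading}
The graph and the attempt probabilities are fixed first. The rates are then drawn once and stay constant. Conditionally on all the other rates, each $\log u_n(k)$ has a density bounded by $\rho$.
\end{assumption}

The rates may be correlated and need not be identically distributed. Under independent Rayleigh fading, a rate is proportional to $\log(1+\sigma Y)$, where $Y$ is standard exponential and $\sigma$ is the mean signal-to-noise ratio. At the point corresponding to $Y=y$, the density of the log-rate is
\[
e^{-y}(y+1/\sigma)\log(1+\sigma y)\le e^{-y}\bigl(y\log(1+\sigma)+y^2+y\bigr)\le1+\log(1+\sigma).
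\]
Thus $\rho$ grows only logarithmically with the largest signal-to-noise ratio.

Let $B(n,t)$ be the set of users within $t$ hops of $n$. We call the network \emph{spatial} if
\begin{equation}\label{eq:growth}
|B(n,t)|\le(\Delta t)^d\qquad\text{for all $n$ and all integers $t\ge1$},
\end{equation}
where $d\ge1$ is a constant. Every unit disk graph is spatial with $d=5$. Indeed, $B(n,t)$ is covered by $9t^2$ squares of side $2/3$, and the users in each square form a clique. We write $\nu(t)$ for the available bound on the size of balls: $\nu(t)=(\Delta t)^d$ for spatial networks and $\nu(t)=N$ for arbitrary graphs. Connectivity and components of a set of users refer to the subgraph that it induces.

Communication follows the LOCAL model \cite{Linial}. Initially a user knows its index, its neighbors, its own rates and attempt probability, and the parameters $N,\Delta,K,M,P_{\min},P_{\max},\rho$ and, where relevant, $d$. In each \emph{round} it exchanges messages with its neighbors. Messages may contain real numbers, and neither their length nor local computation is restricted (but see Remark~\ref{rem:cost}). Users follow the protocol while the equilibrium is being computed. Probabilities are over the fading and the random choices of the algorithm.

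\section{Reaching an Exact Equilibrium:\\ The Non-Cooperative Setting}\label{sec:drm}

\subsection{Smoothed Potential Game Formulation}

We first isolate the properties of the game that are needed. A \emph{switch} is a change of strategy by one user, and its \emph{gain} is the resulting change in the potential.

\begin{definition}
A \emph{smoothed potential} on $G$ with parameter $\gamma\ge1$ is a function
\[
\Phi(x)=\sum_{n}\sum_{k\in x_n}\theta_n(k)+\Psi(x),\qquad x\in\cK_M^N,
\]
where $\Psi$ is deterministic and the following hold.
\begin{itemize}
\item[(P1)] Conditionally on the other coordinates of $\theta$, each $\theta_n(k)$ has a density bounded by $\gamma$.
\item[(P2)] The gain of a switch by $n$ does not depend on the strategies of users outside $\cI_n\cup\{n\}$. It changes by at most $1$ when one neighbor switches. User $n$ can evaluate these gains.
\end{itemize}
A user is \emph{satisfied} in $x$ if none of its switches has positive gain.
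\end{definition}

For $M=1$, up to scaling, this covers every graphical potential game in which each action of each player receives a random bonus satisfying (P1). For the DRM game, let $w_n=-\log(1-P_n)$, define $w_{\min},w_{\max}$ in the same way, and put $b=2Mw_{\max}^2$. The potential of \cite[Theorem 1]{CNS}, divided by $b$, is
\begin{equation}\label{eq:pot}
\Phi(x)=\frac1b\Bigl[\sum_n w_n\sum_{k\in x_n}\log u_n(k)-\sum_{\{n,m\}\in E(G)}w_nw_m|x_n\cap x_m|\Bigr].
\end{equation}
Once neighbors have exchanged their attempt probabilities, this is a smoothed potential with
\begin{equation}\label{eq:gamma}
\gamma=\max\{1,\;2M\rho\,w_{\max}^2/w_{\min}\}.
\end{equation}
The terms of \eqref{eq:pot} that involve $x_n$ add up to $(w_n/b)\sum_{k\in x_n}\log(u_n(k)v_n(k,x))$. Both this sum and \eqref{eq:rate} are maximized precisely when $x_n$ consists of $M$ channels with the largest values of $u_n(k)v_n(k,x)$. Hence a profile is a NEP if and only if all users are satisfied.

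\begin{theorem}\label{th:main}
Let $\Phi$ be a smoothed potential with parameter $\gamma$. With probability at least $1-5/N$, the SR algorithm outputs a profile in which every user is satisfied and whose potential is at least $\max\Phi-N/\gamma$. With suitable parameters, its number of rounds is
\begin{itemize}
\item[(i)] $O(\log N/\log\log N)$, if the network is spatial and $\Delta,K,\gamma$ are fixed;
\item[(ii)] $(\Delta K\gamma\log N)^{O(1)}$, if the network is spatial;
\item[(iii)] $O(\log^5N)$ on every graph, if $\Delta,K,\gamma$ are fixed;
\item[(iv)] $\Delta^7K\gamma\,2^{O(\sqrt{\log N})}$ on every graph.
\end{itemize}
The constants in (i) and (ii) depend on $d$. In particular, under Assumption~\ref{as:fading} an exact NEP of the DRM game is found within these bounds, with $\gamma$ given by \eqref{eq:gamma}.
\end{theorem}

The proof occupies the next two subsections. It uses two consequences of the definition. First, by (P1) and the chain rule, any $s$ coordinates of $\theta$ have a joint density bounded by $\gamma^s$, conditionally on the others. Second, given profiles $x$ and $y$, let $g(A)$ be the change in $\Phi$ when the users in $A$ move from $x$ to $y$ and the others stay at $x$. For disjoint sets $A,A'$ joined by $\cut(A,A')$ edges,
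\begin{equation}\label{eq:split}
|g(A\cup A')-g(A)-g(A')|\le\cut(A,A').
\end{equation}
To see this, switch the users of $A$ one at a time, once with $A'$ at $x$ and once with $A'$ at $y$, and compare the gains using (P2). In particular, a maximization over the strategies of a set of users separates over the components of that set. We break all ties lexicographically, which respects this separation.

\subsection{The Stabilize-and-Repair Algorithm}

The algorithm is given in Table~\ref{tab:SR}. Its parameters are $\epsilon\in(0,1]$ and positive integers $J$ and $\ell$.

\begin{table}[t]
\caption{SR Algorithm}\label{tab:SR}
\centering\normalsize
\begin{tabular}{|l|}
\hline
1) \textbf{Initialize:} set $x^0_n=\{1,\dots,M\}$ for all $n$ and construct a schedule $W_1,\dots,W_J$\\
2) \textbf{for} $j=1,\dots,J$: each component of $W_j$ computes its part of $x^j$ by \eqref{eq:prox}\\
3) set $x\leftarrow x^J$; each user collects the data of all users within $5\ell$ hops\\
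4) $U\leftarrow$ the union of all connected cascades with fewer than $\ell$ users\\
5) \textbf{for} each component $C$ of $U$, by local simulation starting from $S_C=\emptyset$:\\
\qquad \textbf{while} some user of $C$ is unsatisfied in $y^{S_C}$, add the first such user to $S_C$\\
6) the users of each component $C$ play $y^{S_C}$; the users outside $U$ play $x$\\
\qquad (a user that cannot determine its whole component also plays $x$)\\
\hline
\end{tabular}
\end{table}

\emph{Stabilization.} Let $\|x-y\|$ be the number of users whose strategies differ in $x$ and $y$. We say that $x$ is \emph{$\lambda$-stable on $A$} if
\[
\Phi(y)-\Phi(x)\le\lambda\|x-y\|\qquad\text{whenever $y=x$ outside $A$}.
\]
Put $\delta=\epsilon/(J+1)$. Let $r$ be the smallest positive integer with
\begin{equation}\label{eq:r}
(1+\delta/\Delta)^r>\nu(r),
\end{equation}
and put $a=J(r+1)$. A \emph{schedule} is a sequence of sets $W_1,\dots,W_J\subseteq\cN$ such that every ball $B(n,a)$ is contained in at least one of them. In phase $j$, the users in $W_j$ maximize the potential minus a switching cost:
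\begin{equation}\label{eq:prox}
x^j=\arg\max\bigl\{\Phi(y)-j\delta\|y-x^{j-1}\|\;:\;y=x^{j-1}\text{ outside }W_j\bigr\}.
\end{equation}

\begin{lemma}\label{lem:stable}
For every schedule and every value of $\theta$, the profile $x^J$ is $\epsilon$-stable on $\cN$.
\end{lemma}

\begin{lemma}\label{lem:time}
With probability at least $1-1/N$, a schedule can be constructed independently of $\theta$ so that Steps 1 and 2 take
\begin{itemize}
\item[(a)] $O(J^3N^{2/J}\Delta\epsilon^{-1}\log^2N)$ rounds, on every graph and for every $J$;
\item[(b)] $O((\Delta\epsilon^{-1}\log\log N)^{c_d})$ rounds with $J=J_d$, on spatial networks.
\end{itemize}
Here $c_d$ and $J_d$ depend only on $d$.
\end{lemma}

The proofs are given in Appendices~\ref{app:stable} and~\ref{app:time}.

\emph{Repair.} Write $x=x^J$. For $S\subseteq\cN$, let $y^S$ maximize $\Phi$ among the profiles that equal $x$ outside $S$. Every user of $S$ is satisfied in $y^S$. By Lemma~\ref{lem:stable},
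\begin{equation}\label{eq:budget}
0\le V(S)\triangleq\Phi(y^S)-\Phi(x)\le\epsilon|S|.
\end{equation}

\begin{definition}
A set $S$ is a \emph{cascade} if it can be ordered as $n_1,\dots,n_s$ so that each $n_i$ is unsatisfied in $y^{S_{i-1}}$, where $S_i=\{n_1,\dots,n_i\}$ and $S_0=\emptyset$.
\end{definition}

We will use the following observation. Let $C$ be a component of a set $S$ and let $T\subseteq S$. By \eqref{eq:split}, the profiles $y^T$ and $y^{T\cap C}$ agree on $C$ and on all its neighbors. Therefore
\begin{equation}\label{eq:local}
\text{a user of $C$ is satisfied in $y^T$ if and only if it is satisfied in $y^{T\cap C}$.}
\end{equation}
By restricting or concatenating orders, it follows that \emph{a set is a cascade if and only if each of its components is a cascade}.

\subsection{Convergence Time of the SR Algorithm}

The next lemma is the main step. Its first bound does not involve the degree.

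\begin{lemma}\label{lem:cascade}
Fix a schedule and a set $S$ of $s\ge1$ users, and let $Q=\binom KM^{\Delta+2}$. Then
\[
\Pr(S\text{ is a cascade})\le\min\bigl\{(2^JK\gamma\epsilon s)^s,\;(eQ\gamma\epsilon)^s\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\{\tau\in\mathbb R^s:\tau_i>0\text{ for all }i,\ \sum_i\tau_i\le\epsilon s\}$. Its volume is $(\epsilon s)^s/s!$.

Suppose that $S$ is a cascade in the order $n_1,\dots,n_s$. User $n_i$ has a switch in $y^{S_{i-1}}$ with some gain $g_i>0$. The profile after this switch equals $x$ outside $S_i$, so
\begin{equation}\label{eq:incr}
0<g_i\le V(S_i)-V(S_{i-1}).
\end{equation}
By \eqref{eq:budget}, both the vector of gains and the vector of increments of $V$ lie in $\Sigma$.

\emph{Step 1: One random coordinate for each user.} By \eqref{eq:incr}, the profile $y^{S_i}$ differs from $x$ at $n_i$. Since all strategies have $M$ channels, there is a channel
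\begin{equation}\label{eq:pivot}
k_i\in y^{S_i}_{n_i}\setminus x_{n_i}.
\end{equation}
There are at most $s!K^s$ choices of the order and the channels. Fix one, and let $\mathcal E$ be the event that $S$ is a cascade in this order and \eqref{eq:pivot} holds for all $i$. Condition on all coordinates of $\theta$ except $z_i=\theta_{n_i}(k_i)$, $i=1,\dots,s$.

\emph{Step 2: The first stage has few possible outcomes.} We claim that $x^J$ takes at most $2^{Js}$ values as $z$ ranges over $\mathbb R^s$. Fix a value of $x^{j-1}$. Divide the feasible profiles $y$ in \eqref{eq:prox} into at most $2^s$ classes according to the set $\{i:k_i\in y_{n_i}\}$. A change of $z$ adds the same amount to the objective of all profiles in a class. Hence the lexicographically first maximizer within each class does not depend on $z$. The profile $x^j$ is one of these at most $2^s$ maximizers. Since $x^0$ is fixed, the claim follows by induction on $j$.

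\emph{Step 3: Each outcome makes $\mathcal E$ unlikely.} Fix one of these values $\hat x$. By \eqref{eq:pivot}, we may assume that $k_i\notin\hat x_{n_i}$ for all $i$. For every $z\in\mathbb R^s$, whether or not it produces $\hat x$, define
\[
\tau_i(z)=\max\{\Phi(y):y=\hat x\text{ outside }S_i,\ k_i\in y_{n_i}\}
-\max\{\Phi(y):y=\hat x\text{ outside }S_{i-1}\}.
\]
The variable $z_i$ has coefficient $1$ in every term of the first maximum and is absent from the second. The variables $z_{i+1},\dots,z_s$ are absent from both. Thus $\tau_i(z)=z_i+f_i(z_1,\dots,z_{i-1})$ for a continuous function $f_i$. By Fubini's theorem, the map $z\mapsto\tau(z)$ preserves volume. If $\mathcal E$ occurs and $x^J=\hat x$, then $\tau_i(z)=V(S_i)-V(S_{i-1})$ for all $i$, so $\tau(z)\in\Sigma$. This has conditional probability at most $\gamma^s(\epsilon s)^s/s!$. Multiplying by $2^{Js}$ and by $s!K^s$ gives the first bound.

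\emph{Step 4: The second bound.} A switch is described by the old strategy, the new strategy, and the strategies of the neighbors. There are at most $Q^s$ ways to choose such a description for each user of $S$. Fix one. For each user, select a channel that belongs to its new strategy and not to its old one, and condition on all coordinates of $\theta$ other than these $s$. Each gain is now the selected coordinate plus a constant. The gains therefore lie in $\Sigma$ with probability at most $(\gamma\epsilon s)^s/s!\le(e\gamma\epsilon)^s$. Since $\Sigma$ is symmetric, no sum over orders is needed.
\end{proof}

Small cascades may overlap, and their union need not be a cascade. We next show that they do not form long chains.

\begin{lemma}\label{lem:repair}
Fix a schedule and $0<\beta\le1/2$. Suppose that every set of $s\le\Delta\ell$ users is a cascade with probability at most $\bigl(\beta/(2e\Delta)^5\bigr)^s$. Then, with probability at least $1-4N\beta^\ell$, Steps 3--6 output a profile in which all users are satisfied and whose potential is at least $\Phi(x)$.
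\end{lemma}

\begin{proof}
Call a set of $s$ users a \emph{witness} if $\ell\le s\le\Delta\ell$ and it is contained in a connected set of at most $5s$ users. At most $(e\Delta)^t$ connected sets of $t$ users contain a given user \cite{BCKL}. Hence there are at most $N\sum_{t\le5s}(2e\Delta)^t\le2N(2e\Delta)^{5s}$ witnesses of size $s$. The probability that some witness is a cascade is at most $2N\sum_{s\ge\ell}\beta^s\le4N\beta^\ell$. Assume from now on that none is.

\emph{Step 1: Every connected cascade has fewer than $\ell$ users.} Otherwise, take the first prefix of its order that has a component with at least $\ell$ users. The last user of this prefix joins at most $\Delta$ earlier components, so this component has at most $\Delta(\ell-1)+1\le\Delta\ell$ users. It is both a cascade and a witness, a contradiction. It follows that $U$ is the union of all cascades.

\emph{Step 2: Every component of $U$ has diameter at most $4\ell-2$.} Otherwise, the subgraph induced by $U$ contains a shortest path $\Pi$ with $4\ell$ users. For each $n\in\Pi$ choose a connected cascade $C_n$ containing $n$. Scan these sets in order of non-increasing size. Keep a set if it neither meets nor is adjacent to a set already kept. For every $n\in\Pi$ there is then a kept set $C_m$, with $|C_m|\ge|C_n|$, that meets or is adjacent to $C_n$. The distance from $n$ to $m$ within $U$ is at most $2|C_m|-1$. Since $\Pi$ is a shortest path, $C_m$ accounts for fewer than $4|C_m|$ users of $\Pi$. The kept sets therefore contain at least $\ell$ users in total.

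By Step 1, some subfamily of the kept sets has a union $S$ with $\ell\le|S|<2\ell$. The components of $S$ are cascades, so $S$ is a cascade. The set $S\cup\Pi$ is connected and has at most $5|S|$ users. Thus $S$ is a witness, a contradiction.

\emph{Step 3: The output.} Membership in $U$ is determined by the data within $\ell$ hops. By Step 2, the data within $5\ell$ hops let each user of $U$ determine its component $C$ and compute $S_C$. The output is therefore $y^S$, where $S=\bigcup_CS_C$ is a cascade. Suppose that a user $n$ is unsatisfied in $y^S$. Then $S\cup\{n\}$ is a cascade, so $n$ belongs to some component $C$ of $U$. By \eqref{eq:local}, applied to $S\subseteq U$, user $n$ is unsatisfied in $y^{S_C}$. This contradicts the stopping rule of the algorithm. Finally, $\Phi(y^S)\ge\Phi(x)$ by \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The schedule is independent of $\theta$, so we may condition on it. In each case we choose $\epsilon\le1/\gamma$ so that Lemma~\ref{lem:repair} applies with $\beta^\ell\le N^{-2}$. The total failure probability is then at most $5/N$. By Lemma~\ref{lem:stable}, $\Phi(x)\ge\max\Phi-N/\gamma$. The number of rounds is the bound of Lemma~\ref{lem:time} plus $5\ell$.

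For (i) and (iii), put $\epsilon_0=1/(2e(2e\Delta)^5Q\gamma)$, which is a constant. The second bound of Lemma~\ref{lem:cascade} allows $\beta=\epsilon/(2\epsilon_0)$ whenever $\epsilon\le\epsilon_0$. For (i), take
\[
J=J_d,\qquad\epsilon=\epsilon_0(\log N)^{-1/(2c_d)},\qquad\ell=\lceil4c_d\log N/\log\log N\rceil.
\]
By Lemma~\ref{lem:time}(b), the first stage takes $O(\sqrt{\log N}(\log\log N)^{c_d})=O(\ell)$ rounds. For (iii), take $\epsilon=\epsilon_0$ and $J=\ell=\lceil2\log_2N\rceil$, and use Lemma~\ref{lem:time}(a).

For (ii) and (iv), take
\[
\ell=\lceil2\log_2N\rceil,\qquad 1/\epsilon=2(2e\Delta)^5\,2^JK\gamma\Delta\ell.
\]
The first bound of Lemma~\ref{lem:cascade} allows $\beta=1/2$. With $J=J_d$, Lemma~\ref{lem:time}(b) gives (ii). On an arbitrary graph, Lemma~\ref{lem:time}(a) gives $O(\Delta^7K\gamma J^32^JN^{2/J}\log^3N)$ rounds. The choice $J=\lceil\sqrt{\log N}\rceil$ gives (iv).
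\end{proof}

\begin{remark}\label{rem:cost}
Suppose that $G$ is a unit disk graph and users know their locations. Take three square grids of side $6(a+1)$, shifted diagonally from one another by a third of the side. Let $W_j$ contain the users at distance more than $1/2$ from the lines of grid $j$. Each coordinate of a user is at distance less than $a+1$ from at most one grid, so this is a schedule with $J=3$. SR is then deterministic. In case (i), with $\epsilon=\epsilon_0(\log N)^{-1/8}$, a grid cell holds $O(\sqrt{\log N})$ users. The connected cascades of fewer than $\ell$ users that contain a given user can be listed in $2^{O(\ell)}$ operations, by dynamic programming over subsets. A successful run thus needs only $N^{o(1)}$ arithmetic operations per user.
\end{remark}

\begin{remark}
Locality also limits the effect of malfunctioning users. Suppose that SR runs for $T$ rounds and user $n$ is more than $T+1$ hops from every user that deviates from the protocol. Then $n$ and its neighbors make the same choices as in the run without deviations. Whenever that run succeeds, $n$ plays an exact best response.
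\end{remark}

\subsection{Lower Bounds}

The following bounds hold even if all users know the graph, all attempt probabilities and the fading law, and share their random bits.

\begin{theorem}\label{th:lower}
Consider the DRM game on a path of $N$ users with $K=2$ and $M=1$.
\begin{itemize}
\item[(a)] Let the log-rates be i.i.d.\ with any fixed density. There is $w>0$ with the following property. For each $0<c<1$, there are attempt probabilities with $w_n\in[w,2w]$ for which every algorithm with at most $c\log N/\log\log N$ rounds outputs a NEP with probability at most $\exp(-N^{1-c-o(1)})$.
\item[(b)] Let $w>0$ and let $L$ be an integer with $2\le L\le N/2$. There is an instance with $w_n\in[w,2w]$, satisfying Assumption~\ref{as:fading} with $\rho=2L/w$, on which every algorithm with fewer than $L$ rounds fails with probability at least $1/2$. Without fading, every algorithm with fewer than $\lfloor N/2\rfloor$ rounds fails with probability at least $1/2$ for some rates.
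\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Part (a), applied to Rayleigh fading, shows that Theorem~\ref{th:main}(i) is optimal. Part (b) shows that the linear dependence on $\gamma$ in Theorem~\ref{th:main}(iv) cannot be replaced by a smaller power. The next result shows that Assumption~\ref{as:fading} does not make plain best responses fast.

\begin{proposition}\label{prop:BR}
For every odd $N$ there is a spatial network with $\Delta=3$, $K=2$, $M=1$, equal attempt probabilities and independent log-rates, with $\gamma$ independent of $N$, on which BR-DRM always needs at least $(N-1)/2$ updating times.
\end{proposition}

\begin{proof}
Take a path of $L=(N-1)/2$ users. Attach one leaf to each of them and a second leaf to user $1$. Let $w_n=w$ for all $n$. Assign preferred channels alternately along the path, and let each leaf prefer the same channel as its neighbor. The log-rate of the preferred channel is uniform on $[w/2,3w/4]$ for path users and on $[2w,9w/4]$ for leaves. The log-rate of the other channel is uniform on $[0,w/4]$.

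BR-DRM starts with every user on its preferred channel, and at each updating time some users respond to the current profile \cite{CNS}. Leaves never move. The best response of a path user is its preferred channel if and only if that channel carries no more of its neighbors than the other. Hence, when exactly the users $1,\dots,i-1$ have moved, user $i$ is the only unsatisfied user. At most one user moves at each updating time, and $L$ moves are needed.
\end{proof}

\section{Exact Equilibria with Nearly Fair Rates:\\ The Cooperative Setting}\label{sec:fair}

In the fairness game of \cite{CNS}, $M=1$ and user $n$ chooses a channel $x_n$ and an attempt probability $p_n\in[0,1]$. Let $c_n(x)$ be the number of its neighbors on the same channel. Its utility is $\log R_n+c_n(x)\log(1-p_n)$, where $R_n$ is given by \eqref{eq:rate} with $p$ in place of $P$, and $0\log0=0$. By \cite[Theorem 3]{CNS}, this game has the exact potential
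\begin{equation}\label{eq:sumlog}
F(x,p)=\sum_n\log R_n=\sum_n\bigl[\log u_n(x_n)+\log p_n+c_n(x)\log(1-p_n)\bigr],
\end{equation}
whose maximizers give proportionally fair rates.

\begin{theorem}\label{th:fair}
Let Assumption~\ref{as:fading} hold and let $0<\zeta\le1$. Put $b=2(\Delta+1)(1+\log(\Delta+1))$. With probability at least $1-5/N$, the users can compute an exact NEP of the fairness game whose geometric mean rate is at least $e^{-\zeta}$ times the maximum possible. The number of rounds is bounded as in Theorem~\ref{th:main}, with $\Delta^2$ in place of $\Delta$ and $\gamma=b\max\{\rho,1/\zeta\}$.
\end{theorem}

\begin{proof}
For fixed $x$, the sum \eqref{eq:sumlog} is maximized by $p_n(x)=1/(c_n(x)+1)$. Define
\[
\Phi(x)=\frac{F(x,p(x))}{b}=\frac1b\sum_n\bigl[\log u_n(x_n)-h(c_n(x))\bigr],\qquad h(c)=(c+1)\log(c+1)-c\log c.
\]
For $0\le c\le\Delta$ we have $0\le h(c)\le1+\log(\Delta+1)$. A switch by $n$ affects at most $\Delta+1$ of the terms $h(c_m(x))$. It changes their sum by at most $b/2$, and the change depends only on users within two hops of $n$. Hence $\Phi$ is a smoothed potential with parameter $\gamma$ on the graph $G^2$, which joins users at distance at most two. This graph has degree at most $\Delta^2$ and is spatial if $G$ is. One round on it takes two rounds on $G$.

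Let $x$ be the profile given by Theorem~\ref{th:main}, and let the users play $(x,p(x))$. If $(x',p')$ results from a unilateral deviation, then
\[
F(x',p')\le b\,\Phi(x')\le b\,\Phi(x)=F(x,p(x)).
\]
Thus $(x,p(x))$ is a NEP. Moreover, $F(x,p(x))\ge\max F-bN/\gamma\ge\max F-\zeta N$.
\end{proof}

\section{Locally Optimal Cuts with Random Edge Weights}\label{sec:cut}

In the smoothed model of Max-Cut \cite{ER,ABPW}, the randomness is on the edges and there are no individual preferences. A cut is locally optimal if moving one vertex to the other side cannot increase its weight. A change in the repair stage covers this model as well.

\begin{theorem}\label{th:cut}
Let the edges of $G$ have weights in $[-1/2,1/2]$, known to their endpoints. Suppose that each weight, conditionally on the others, has a density bounded by $\gamma$. Then an exact locally optimal cut can be computed with probability at least $1-5/N$ within the bounds (i)--(iv) of Theorem~\ref{th:main}, with $K=2$ and with $\Delta^{O(1)}$ in place of $\Delta^7$.
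\end{theorem}

The proof is given in Appendix~\ref{app:cut}.

\section{Conclusion}\label{sec:conc}

With worst-case rates, an exact equilibrium of a random access network can require communication across the whole network. Under fading with bounded conditional densities, it can be computed locally with high probability. For spatial networks with fixed parameters, the number of rounds needed in the DRM game is $\Theta(\log N/\log\log N)$.

We do not know whether the factor $2^{O(\sqrt{\log N})}$ for arbitrary graphs of large degree can be made polylogarithmic. It would also be of interest to obtain comparable bounds with short messages and polynomial local computation in dense spatial networks.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

\emph{Step 1: A stable ball protects its center.} Suppose that $x$ is $\lambda$-stable on $B(n,r)$, and let $\lambda'\ge\lambda+\delta$. Let $y$ maximize $\Phi(y)-\lambda'\|y-x\|$ among the profiles that equal $x$ outside some set $W$. We claim that $y_n=x_n$.

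Suppose not. Put $X=\{m:y_m\ne x_m\}$ and $X_i=X\cap B(n,i)$, so that $|X_0|=1$. For $i<r$, the optimality of $y$, then \eqref{eq:split}, and then stability give
\[
\lambda'|X_i|\le g(X)-g(X\setminus X_i)\le g(X_i)+\cut(X_i,X\setminus X_i)\le\lambda|X_i|+\Delta|X_{i+1}\setminus X_i|.
\]
Hence $|X_{i+1}|\ge(1+\delta/\Delta)|X_i|$. By \eqref{eq:r}, $|X_r|>\nu(r)$, which is impossible.

\emph{Step 2: Stability survives the later phases.} If $y=x^j$ outside $W_j$, then \eqref{eq:prox} and the triangle inequality give
\[
\Phi(y)-\Phi(x^j)\le j\delta\bigl(\|y-x^{j-1}\|-\|x^j-x^{j-1}\|\bigr)\le j\delta\|y-x^j\|.
\]
Thus $x^j$ is $j\delta$-stable on $W_j$. Next suppose that $x^i$ is $j\delta$-stable on $B(n,t)$, where $j\le i<J$ and $t\ge r+1$. By Step 1, phase $i+1$ changes no strategy in $B(n,t-r)$. By (P2), $x^{i+1}$ is $j\delta$-stable on $B(n,t-r-1)$.

For every $n$, the ball $B(n,J(r+1))$ lies in some $W_j$, and at most $J-1$ phases follow phase $j$. Hence $x^J$ is $J\delta$-stable on $B(n,r)$ for every $n$. Apply Step 1 with $W=\cN$ and $\lambda'=(J+1)\delta=\epsilon$. It shows that $x^J$ itself maximizes $\Phi(y)-\epsilon\|y-x^J\|$, which is the assertion. \hfill$\blacksquare$

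\subsection{Proof of Lemma~\ref{lem:time}}\label{app:time}

\emph{Step 1: One random set.} We use the construction of Linial and Saks \cite{LS}. Let $0<\eta\le1/2$, put $q=\eta/(6a)$, and let $D$ be an integer with
\begin{equation}\label{eq:D}
D\ge q^{-1}\log\bigl(2\nu(2D)/\eta\bigr).
\end{equation}
In particular $D\ge a$. Each user $m$ independently draws an integer $Y_m\ge0$ with $\Pr(Y_m\ge t)=(1-q)^t$ for $t=0,1,\dots$, and sets $\hat Y_m=\min\{Y_m,D\}$. The leader of $n$ is the user $m$ of smallest index with $\dist(m,n)\le\hat Y_m$. User $n$ joins $W$ if this inequality is strict. If two users of $W$ are adjacent, the leader of each reaches the other, so their leaders coincide. Hence every component of $W$ lies in a ball of radius $D$. Computing $W$ and performing \eqref{eq:prox} on it take $O(D)$ rounds.

The event $B(n,a)\not\subseteq W$ depends only on the variables $\hat Y_m$ with $m\in B(n,2D)$. We claim that its probability is at most $\eta$. Let $m$ be the user of smallest index in $B(n,2D)$ with $Y_m\ge\dist(m,n)-a$. By the memoryless property, $Y_m>\dist(m,n)+a$ except with probability at most $(2a+1)q\le\eta/2$. By \eqref{eq:D}, no variable in $B(n,2D)$ is truncated, except with probability at most $\nu(2D)e^{-qD}\le\eta/2$. When both hold, $m$ is the leader of every user in $B(n,a)$, and all these users join $W$.

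\emph{Step 2: Arbitrary graphs.} Take $J$ independent copies of $W$ with $\eta=\min\{1/2,N^{-2/J}\}$. They fail to form a schedule with probability at most $N\eta^J\le1/N$. Since $\nu=N$, we have $r=O(J\Delta\epsilon^{-1}\log N)$ and $a=O(J^2\Delta\epsilon^{-1}\log N)$, and we can take $D=O(aN^{2/J}\log N)$. The total of $O(JD)$ rounds gives (a).

\emph{Step 3: Spatial networks.} We use the distributed Lov\'asz local lemma of Fischer and Ghaffari \cite{FG}, as improved by Rozho\v{n} and Ghaffari \cite{RG}. It provides an absolute constant $c_0$ with the following property. Suppose that $N$ events are determined by independent finite-valued variables, that each shares variables with at most $\Gamma\ge2$ others, and that each has probability at most $\Gamma^{-c_0}$. Then values avoiding all the events can be found, with probability at least $1-1/N$, in $O(\Gamma^2)+(\log\log N)^{O(1)}$ rounds on the dependency graph.

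Put $J=J_d=\lceil5dc_0\rceil$. By \eqref{eq:growth} and \eqref{eq:r}, $a=O((\Delta/\epsilon)^2)$. A schedule for a larger radius is also one for $a$. We may therefore assume, keeping this estimate, that $a\ge\Delta$ and that $a$ exceeds a suitable constant depending on $d$. Then $\eta=1/a$ and $D=a^3$ satisfy \eqref{eq:D}.

Take $J$ independent copies of $W$. For each $n$, consider the event that none of them contains $B(n,a)$. It shares variables with at most $\nu(4D)\le\Gamma\triangleq a^{5d}$ other such events, and its probability is at most $a^{-J}\le\Gamma^{-c_0}$. The cited algorithm therefore finds a schedule. A round on the dependency graph takes $O(D)$ rounds on $G$, which gives (b). Neither construction uses $\theta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Put $Z_n=\log u_n(1)-\log u_n(2)$. Given $w>0$ and $L\ge2$, divide the path into $\lfloor N/(2L)\rfloor$ blocks of $2L$ consecutive users, and give any remaining users weight $w$. Label the users of a block $0,\dots,2L-1$, call user $0$ its head, and set
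\[
w_i=w\Bigl(2-\frac{i}{2L}\Bigr).
\]
Call a block \emph{critical} if $|Z_0|>4w$ and $|Z_i|<w/L$ for $i=1,\dots,L$.

Consider a NEP and a critical block. The head uses its better channel, since its neighbors have total weight at most $4w$. For $1\le i\le L$, the log-rate of user $i$ is larger on the channel not used by $i-1$, by at least
\[
w_{i-1}-w_{i+1}-|Z_i|=w/L-|Z_i|>0.
\]
The channels of users $0,\dots,L$ therefore alternate, and the sign of $Z_0$ determines the channel of user $L$. However, user $L$ is at distance at least $L$ from every head. After fewer than $L$ rounds, its output does not depend on the rates of any head.

\emph{(a)} Choose $w$ so that $\Pr(|Z_n|>4w)\ge1/2$. There is $c_1>0$ with $\Pr(|Z_n|<t)\ge c_1t$ for $0<t\le w$. Indeed, cover a bounded interval that carries half of the law of a log-rate by $O(1/t)$ disjoint intervals of length $t$. By the Cauchy--Schwarz inequality, two independent log-rates fall in the same one with probability $\Omega(t)$.

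Take $L=\lfloor c\log N/\log\log N\rfloor+1$ with $N$ large. The blocks are critical independently, each with probability
\[
\pi\ge\tfrac12(c_1w/L)^L\ge N^{-c-o(1)}.
\]
Condition on the random bits of the algorithm, on the rates of all users other than heads, and on the unordered pair of rates of each head. This determines which blocks are critical and the output of user $L$ in each block. The signs of $Z_0$ at the heads remain independent fair coins. If $Y$ blocks are critical, the output is a NEP with conditional probability at most $2^{-Y}$. The success probability is therefore at most
\[
\mathbb E\,2^{-Y}=(1-\pi/2)^{\lfloor N/(2L)\rfloor}\le\exp(-N^{1-c-o(1)}).
\]

\emph{(b)} Let the first head have log-rate $\pm5w$ on channel $1$, with a fair sign, and let all other log-rates be $0$. Add to each log-rate an independent uniform variable on $[0,w/(2L)]$. Assumption~\ref{as:fading} holds with $\rho=2L/w$, and the first block is always critical. Its user $L$ errs with probability $1/2$. The same holds without the added variables. Taking $L=\lfloor N/2\rfloor$ and fixing the worse of the two signs gives the last assertion. \hfill$\blacksquare$

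\subsection{Proof of Theorem~\ref{th:cut}}\label{app:cut}

Let $\Phi(x)$ be the weight of the cut $x$. Property (P2) holds on $G$, and hence on $G^2$. We run SR on $G^2$. Lemmas~\ref{lem:stable} and~\ref{lem:time} use no other property of $\Phi$, so they remain valid. Below, components refer to $G^2$ and neighbors refer to $G$.

For a set $S$, let $\overline S$ consist of $S$ and every non-isolated vertex whose neighbors all lie in $S$. Redefine $y^S$ as the best cut that equals $x$ outside $\overline S$, and define $V$ and cascades accordingly. Then $V(S)\le\epsilon(\Delta+1)|S|$, and \eqref{eq:incr} still holds.

Let $C$ be a component of $S$ and let $T\subseteq S$. The sets $C$ and $S\setminus C$ are at distance at least three in $G$. Hence $\overline T$ is the disjoint union of $\overline{T\cap C}$ and $\overline{T\setminus C}$. Every edge of $G$ that meets the first of these sets has an endpoint in $C$, and every edge that meets the second has an endpoint in $S\setminus C$. So no edge joins them. Also, $\overline{T\setminus C}$ contains no vertex of $C$ and no neighbor of one. This proves \eqref{eq:local}. Lemma~\ref{lem:repair} now holds with the same proof, where one extra round lets the vertices of $\overline{S_C}$ adopt $y^{S_C}$. It remains to replace Lemma~\ref{lem:cascade}.

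\emph{First bound.} In a cascade, $n_i$ is unsatisfied in $y^{S_{i-1}}$, so it is not isolated and $n_i\notin\overline{S_{i-1}}$. It therefore has a neighbor $m_i\notin S_{i-1}$. Since $n_i\notin S_{i-1}$, also $m_i\notin\overline{S_{i-1}}$. Fix the order and such neighbors, in at most $s!\Delta^s$ ways. The edges $\{n_i,m_i\}$ are distinct. Let $z_i$ be their weights and condition on all other weights. Classifying profiles by which of these edges they cut shows, as before, that $x^J$ takes at most $2^{Js}$ values.

For each such value $\hat x$, define
\begin{align*}
\tau_i(z)={}&\max\bigl\{\Phi(y)-\Phi(\hat x):y=\hat x\text{ outside }\overline{S_{i-1}}\cup\{n_i\},\ y_{n_i}\ne\hat x_{n_i}\bigr\}\\
&-\max\bigl\{\Phi(y)-\Phi(\hat x):y=\hat x\text{ outside }\overline{S_{i-1}}\bigr\}.
\end{align*}
The edge $\{n_i,m_i\}$ changes status in every term of the first maximum and in no term of the second. For $j>i$, the edge $\{n_j,m_j\}$ avoids $\overline{S_i}$ and changes status in neither. Thus $\tau_i(z)=\pm z_i+f_i(z_1,\dots,z_{i-1})$, and $\tau$ preserves volume. If $S$ is a cascade in this order and $x^J=\hat x$, then $0<\tau_i(z)\le V(S_i)-V(S_{i-1})$. The probability that $S$ is a cascade is therefore at most $(2^J\Delta(\Delta+1)\gamma\epsilon s)^s$. This is the first bound of Lemma~\ref{lem:cascade} with $\Delta(\Delta+1)$ in place of $K$, so (ii) and (iv) follow.

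\emph{Second bound.} We may assume that $S$ has no isolated vertex. Fix a subset of $S$ that is independent in $G$ and has $s'\ge s/(\Delta+1)$ vertices. The gains of these vertices are signed sums of weights over disjoint sets of edges, with at most $2^\Delta$ choices of signs for each. If $S$ is a cascade, then for some choice these gains are positive and sum to at most $\epsilon(\Delta+1)^2s'$. This has probability at most $(e2^\Delta(\Delta+1)^2\gamma\epsilon)^{s'}$. For fixed $\Delta$ and $\gamma$, Lemma~\ref{lem:repair} thus applies with $\beta=O(\epsilon^{1/(\Delta+1)})$ once $\epsilon$ is small enough. Parts (i) and (iii) follow after decreasing the constant $\epsilon_0$ and multiplying $\ell$ by $\Delta+1$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{CNS} K. Cohen, A. Nedi\'c, and R. Srikant, ``Distributed learning algorithms for spectrum sharing in spatial random access wireless networks,'' \emph{IEEE Trans. Automatic Control}, vol. 62, 2017. arXiv:1507.05664.
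\bibitem{Balliu} A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela, ``Distributed algorithms for potential problems,'' arXiv:2507.12038.
\bibitem{PV} P. Penna and L. Viennot, ``Independent lazy better-response dynamics on network games,'' arXiv:1609.08953.
\bibitem{Maddux} A. Maddux \emph{et al.}, ``Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games,'' arXiv:2405.15497.
\bibitem{BT} Y. Babichenko and O. Tamuz, ``Graphical potential games,'' \emph{J. Economic Theory}, vol. 163, 2016.
\bibitem{Fotakis} D. Fotakis, V. Kandiros, T. Lianeas, N. Mouzakis, P. Patsilinakos, and S. Skoulakis, ``Node-Max-Cut and the complexity of equilibrium in linear weighted congestion games,'' in \emph{Proc. ICALP}, 2020.
\bibitem{HRT} T. Hutchcroft, O. Rospuskova, and O. Tamuz, ``Local coordination and the geometry of social networks,'' arXiv:2602.12571.
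\bibitem{GGW} D. Gamarnik, D. A. Goldberg, and T. Weber, ``Correlation decay in random decision networks,'' \emph{Mathematics of Operations Research}, vol. 39, 2014.
\bibitem{CD} Y.-J. Chang and N. Dolatabadi, ``Introvert clustering for distributed graph algorithms,'' arXiv:2609.10044.
\bibitem{Ekeland} I. Ekeland, ``On the variational principle,'' \emph{J. Mathematical Analysis and Applications}, vol. 47, 1974.
\bibitem{Beck} J. Beck, ``An algorithmic approach to the Lov\'asz local lemma. I,'' \emph{Random Structures \& Algorithms}, vol. 2, 1991.
\bibitem{ET} R. Els\"asser and T. Tscheuschner, ``Settling the complexity of local max-cut (almost) completely,'' in \emph{Proc. ICALP}, 2011.
\bibitem{ER} M. Etscheid and H. R\"oglin, ``Smoothed analysis of local search for the maximum-cut problem,'' \emph{ACM Trans. Algorithms}, vol. 13, 2017.
\bibitem{ABPW} O. Angel, S. Bubeck, Y. Peres, and F. Wei, ``Local max-cut in smoothed polynomial time,'' in \emph{Proc. STOC}, 2017.
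\bibitem{MVV} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol. 7, 1987.
\bibitem{BV} R. Beier and B. V\"ocking, ``Typical properties of winners and losers in discrete optimization,'' \emph{SIAM J. Computing}, vol. 35, 2006.
\bibitem{Dey} D. Dey, F. Dufoulon, W. K. Moses Jr., and G. Pandurangan, ``Smoothed analysis for distributed MIS,'' arXiv:2611.16302.
\bibitem{Linial} N. Linial, ``Locality in distributed graph algorithms,'' \emph{SIAM J. Computing}, vol. 21, 1992.
\bibitem{BCKL} C. Borgs, J. Chayes, J. Kahn, and L. Lov\'asz, ``Left and right convergence of graphs with bounded degree,'' \emph{Random Structures \& Algorithms}, vol. 42, 2013.
\bibitem{LS} N. Linial and M. Saks, ``Low diameter graph decompositions,'' \emph{Combinatorica}, vol. 13, 1993.
\bibitem{FG} M. Fischer and M. Ghaffari, ``Sublogarithmic distributed algorithms for Lov\'asz local lemma, and the complexity hierarchy,'' in \emph{Proc. DISC}, 2017.
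\bibitem{RG} V. Rozho\v{n} and M. Ghaffari, ``Polylogarithmic-time deterministic network decomposition and distributed derandomization,'' in \emph{Proc. STOC}, 2020.
\end{thebibliography}

\end{document}
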